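# A converse of Kraft's inequality for group testing at low constant prevalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among $N$ specimens an unknown number $k$ are contaminated, and a test applied to a pool reveals whether the pool contains a contaminated specimen. If an error-free adaptive procedure uses at most $t_k$ tests whenever $k$ specimens are contaminated, then $\sum_k\binom Nk2^{-t_k}\le1$.

We prove that at low constant prevalence there is no other obstruction, up to a bounded number of tests. More precisely, there is an absolute (very small) constant $p_0>0$ such that, for each $a\in(0,p_0)$, any numbers $t_k$, $aN\le k\le p_0N$, which satisfy this inequality are met within $C(a)$ tests by a single deterministic procedure. In particular, $d$ contaminated specimens can be found with $\log_2\binom Nd+C(a)$ tests in the worst case when $aN\le d\le p_0N$. For independent specimens of fixed prevalence $p<p_0$, we determine each optimal quantile of the number of tests up to $O(1)$.

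## 1 Introduction

Let $x\in\{0,1\}^N$ record which of $N$ specimens are contaminated, and let $|x|$ be their number. A test of a pool is positive if the pool contains a contaminated specimen, and negative otherwise. By a *procedure* we mean a deterministic adaptive rule for choosing pools which identifies every $x$ without error. A specimen may be tested any number of times. We write $T_N(x)$ for the number of tests used on $x$. Throughout, $\log$ is the logarithm to the base 2.

The subject goes back to Dorfman [6] and to Sobel and Groll [14]; see [2] for a survey. Papanicolaou [11] (see also [12]) considered the random variable $T(N)=T_N(\xi)$, where $\xi_1,\dots,\xi_N$ are independent Bernoulli variables of parameter $p$. For the scheme which repeatedly halves a positive pool he obtained the mean, the variance, a recursion for the generating function, and a normal limit law. He also pointed out that the optimal procedure is unknown. This suggests an inverse problem: which functions $T_N$, and which laws of $T(N)$, can a procedure have?

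The outcome sequences of a procedure form a prefix code, so $\sum_x2^{-T_N(x)}\le1$. Hence, if $T_N(x)\le t_k$ whenever $|x|=k$, then

$$\sum_k\binom Nk2^{-t_k}\le1. \tag{1.1}$$

For arbitrary yes/no questions, (1.1) is also sufficient. Pooled tests are very special questions, and the known bounds for them miss (1.1) by a number of tests proportional to $k$.

For instance, let $M(d,N)$ be the worst-case number of tests needed when $|x|=d$ is known.

- Hwang's algorithm [8] gives $M(d,N)\le\log\binom Nd+d$. This is optimal to first order when $d=o(N)$ [4].
- Allemann [3] reduced the excess to $0.255d+\frac12\log d+5.5$ for $N\ge2d$, with $0.187$ in place of $0.255$ for $N\ge38d$.
- For $d$ proportional to $N$, Aldridge [1] obtained more than $0.9$ bits per test in the worst case and more than $0.95$ on average.

The best nested procedures for independent specimens are analyzed in [18], and procedures which do not know $|x|$ are studied in [17].

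We show that, in the range $aN\le k\le p_0N$, condition (1.1) is sufficient up to an additive constant which depends only on $a$. Some upper restriction on $k/N$ is necessary. Individual testing is optimal on average for $p\ge(3-\sqrt5)/2$ [16], and in the worst case for $d/N>1-\log_32$ [13]. Our $p_0$ is extremely small and our constant is extremely large, so the scheme is not meant for laboratory use.

A test wastes no information only if its two outcomes are equally likely, and binary search has two defects in this respect. First, it ends with a pair known to contain a contaminated specimen. Each member is then contaminated with probability $1/(2-p)>1/2$, so no pool containing either of them is balanced. Second, each added specimen changes the probability of a pool by a fixed amount, so exact balance is generally out of reach.

We repair both defects with specimens borrowed from other positive pools. Such specimens have raised probabilities of contamination, and these probabilities can be adjusted very finely. Preparing them takes further tests, which are performed by a less accurate copy of the same scheme. This copy is needed so rarely that accuracy improves geometrically from one copy to the next.

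Pools which straddle several unresolved sets appear in [5] and [3]. Our bookkeeping combines the gambling interpretation of information [9] with amortized accounting [15].

Section 2 states the main result (Theorem 1) and derives its consequences. Section 3 builds the components of the scheme, and Section 4 assembles them. An appendix (Section 5) contains two analytic arguments.

## 2 The main result and the law of $T(N)$

**Theorem 1.** There is an absolute constant $p_0>0$ such that for every $a\in(0,p_0)$ there is a constant $C=C(a)$ with the following property. Let $N\ge1$, and let $t_d\in\mathbb R\cup\{\infty\}$, $aN\le d\le p_0N$, satisfy $\sum_d\binom Nd2^{-t_d}\le1$. Then there is a procedure such that, for every $d$ in this range,

$$T_N(x)\le t_d+C\qquad\text{whenever } |x|\le d. \tag{2.1}$$

Moreover, $T_N(x)\le CN$ for all $x$.

The proof occupies Sections 3–5.

**Corollary 1.** Let $0<a<p_0$. For $aN\le d\le p_0N$ we have

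$$\log\binom Nd\le M(d,N)\le\log\binom Nd+C(a). \tag{2.2}$$

There is also a single procedure with

$$T_N(x)\le\log\binom N{|x|}+\log N+C(a)\qquad\text{whenever } aN\le|x|\le p_0N, \tag{2.3}$$

and the term $\log N$ is optimal up to an additive constant.

*Proof.* For (2.2), take $t_d=\log\binom Nd$ and let the other budgets be infinite. For (2.3), take $t_d=\log\binom Nd+\log N$ for all $d$. The lower bounds follow from (1.1). ■

Now fix $p\in(0,p_0)$, and set $q=1-p$ and $h(p)=-p\log p-q\log q$. In the next two corollaries the constants may depend on $p$, and Theorem 1 is applied with $a=p/2$.

**Corollary 2.** (i) Let $L$ be the number of questions used by any strategy which identifies $\xi$ by arbitrary yes/no questions. Then there is a procedure with

$$\mathbb P\{T(N)>s+C\}\le\mathbb P\{L>s\}+2e^{-cN}\qquad\text{for all } s, \tag{2.4}$$

where $C$ and $c>0$ depend only on $p$.

(ii) Fix $\delta\in(0,1)$, and let $z_\delta$ be the upper $\delta$-quantile of the standard normal law. The least $s$ for which some procedure has $\mathbb P\{T(N)>s\}\le\delta$ equals

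$$Nh(p)+z_\delta\sqrt{Npq}\,\log\frac qp-\frac12\log N+O_{p,\delta}(1). \tag{2.5}$$

*Proof.* (i) Reassign the code lengths so that they increase with $|x|$. This can only make $L$ stochastically smaller. Let $s_k$ be the least length at weight $k$. Then $\sum_k\binom N{k-1}2^{-s_k}\le1$, while $\binom Nk\le a^{-1}\binom N{k-1}$ for $k\ge aN$. Apply Theorem 1 with $t_k=s_k+\log(1/a)$, and use Hoeffding's inequality for the event $|\xi|\notin[aN,p_0N]$.

(ii) Let $d$ be the least integer with $\mathbb P\{|\xi|>d\}\le\delta$. By (2.1), $s=\log\binom Nd+C$ suffices. On the other hand, at most $2^s$ configurations are identified within $s$ tests. If $2^s\le\binom N{d-1}$, their probability is at most $\mathbb P\{|\xi|\le d-1\}<1-\delta$. Thus the least $s$ is $\log\binom Nd+O(1)$.

The Berry–Esseen theorem gives $d=Np+z_\delta\sqrt{Npq}+O(1)$, and (2.5) follows from Stirling's formula. ■

Formula (2.5) coincides with the expansion for unrestricted lossless compression (see [10]). The normal limit law of [11] also has a counterpart for the optimal procedure.

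**Corollary 3.** Let $T^*(N)$ be the number of tests of a procedure which minimizes the expectation. Then $\mathbb E[T^*(N)]=Nh(p)+O(1)$, and

$$\frac{T^*(N)-Nh(p)}{\sqrt{Npq}\,\log(q/p)}\xrightarrow{d}Z, \tag{2.6}$$

where $Z$ is standard normal.

*Proof.* Let $Y=-\log(p^{|\xi|}q^{N-|\xi|})$. Theorem 1 with $t_k=-\log(p^kq^{N-k})$ gives $\mathbb E[T^*(N)]\le\mathbb E[Y]+O(1)$. Kraft's inequality gives $\mathbb E[2^{Y-T^*(N)}]\le1$. Hence $\mathbb E|T^*(N)-Y|=O(1)$, and we apply the central limit theorem to $Y$. ■

## 3 The components of the scheme

### 3.1 Weights, bets, and fees

For real $u$ put $\theta(u)=e^u/(1+e^u)$ and $\lambda(u)=-\ln(1-\theta(u))$. Let $P_u$ be the product measure of prevalence $\theta(u)$. Let $I=\{u:a\le\theta(u)\le p_0\}$, and define $u_d$ by $\theta(u_d)=d/N$. We give $x$ the weight

$$Q(x)=\int_IP_u(x)\,du+\sqrt N\sum_d\binom Nd2^{-t_d}\frac{P_{u_d}(x)}{\big(1+\big||x|-d\big|\big)^2}. \tag{3.1}$$

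Since $P_{u_d}\{|x|=k\}=O_a(N^{-1/2})$, the total weight is $O_a(1)$. Since $P_{u_d}\{|x|=d\}\ge(2N)^{-1/2}$, we have $Q(x)\ge2^{-t_d-1}$ for $|x|=d$. The same bound holds for $|x|<d$, because we may assume $p_0\le1/5$, and $4^i\ge(1+i)^2$. Finally, $Q(x)\ge|I|a^N$. It therefore suffices to achieve

$$T_N(x)\le-\log Q(x)+O_a(1)\qquad\text{for all } x. \tag{3.2}$$

**Knowledge.** A specimen is *settled* once its status has been determined. A *clause* is a set known to contain a contaminated specimen. Specimens found clean are deleted from all clauses. A clause is dropped when it contains another clause or a settled contaminated specimen. The settled specimens and the clauses describe our knowledge exactly.

The unsettled specimens currently in use, including all members of clauses, are *held*. The other unsettled specimens are *fresh*.

**Losses and bets.** The *score* is the number of tests made plus the logarithm of the total weight of the configurations consistent with them. A *loss* is an increase of the score, and a *gain* is a decrease. Probabilities refer to the normalized weights of the consistent configurations. Thus a test whose outcome had probability $\pi$ loses $1+\log\pi$. To prove (3.2) we must bound the total loss along every sequence of outcomes.

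To *bet* $g\ge0$ on an event $E$ determined by held specimens is to multiply the weights on $E$ by $2^g$. This loses

$$\log\big(1+(2^g-1)\mathbb P(E)\big), \tag{3.3}$$

which is $O(g\,\mathbb P(E))$ for bounded $g$. Every bet is later withdrawn. Withdrawal never loses, and it gains $g$ if $E$ is known to hold.

We shall repeatedly use the following consequence. Suppose that an attempt is repeated until it succeeds, and that each attempt succeeds with probability at least $c>0$. Bet $g\le1$ on the failure of each attempt. By (3.3), each failure yields a net gain of at least $c'g$, where $c'>0$ depends only on $c$. The final success loses at most $g$. So, if $c'g$ covers the other costs of a failed attempt, arbitrarily many failures cost nothing.

**The model.** The next lemma says that the held specimens behave almost as under a product measure. It is proved in the Appendix. Let $N_s$ be the number of settled specimens, and let $\hat u\in I$ maximize the $P_u$-probability of their statuses.

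**Lemma 1.** Suppose that at least $\tau$ specimens are settled, at least $\tau$ are fresh, and at most $\tau^{1/10}$ are held, where $\tau$ is large. Let $|u-\hat u|\le\tau^{-2/5}$. Given the settled specimens, the $Q$-weight of a configuration $y$ of the held ones is proportional to

$$e^{u|y|}\big(\Pi(|y|)+O(\tau^{-3})\big),\qquad \Pi(k)=1+\sum_{i=1}^9\pi_ik^i,\quad\pi_i=O(\tau^{-2i/5}). \tag{3.4}$$

The terms of (3.1) whose parameter is farther than $N_s^{-2/5}$ from $\hat u$ carry a fraction $O(\tau^{-3})$ of this weight.

The same holds if the terms of (3.1), including the integrand, are multiplied by factors in a fixed interval $[1,K]$ which do not depend on $x$. The implied constants depend only on $a$ and $K$.

The *model* is the measure $P_u$, conditioned on the clauses and reweighted by the current bets. Groups of specimens not connected by clauses or bets are independent in the model. By Lemma 1, true and model probabilities of events on the held specimens agree within a factor $1+O(\tau^{-3/10})$.

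**Levels.** For the rest of Section 3, fix $p\in[a,p_0]$ and define $u_*$ by $\theta(u_*)=p$. Set

$$\ell=\Big\lceil\sqrt{\log(1/p)}\Big\rceil,\qquad\bar\epsilon_j=A_0\,\ell^{-2-(j-1)/4},\quad j\ge1. \tag{3.5}$$

The absolute constant $A_0$ is chosen in Subsection 3.5. From now on, the symbols $O(\cdot)$ and $o(\cdot)$ without subscripts involve absolute constants and refer to $p\to0$. We take $p_0$ small enough for all the resulting inequalities.

The scheme consists of *levels* $1,2,\dots$. Level $j$ contains an *engine* $E_j$, which answers *queries*. A query is a pool of $O(1/p)$ specimens which, in the model, is positive with probability at most $2/5$ and is independent of everything held by levels $1,\dots,j$.

The engine finds out whether the pool is positive, and leaves no other new information about the caller's specimens. For each answer the caller pays a *fee* $\epsilon_j$. The *net loss* of a component is the loss from its own tests and bets, plus the fees it pays, minus the fees it receives. Net losses add up to the total loss.

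Normally $\epsilon_j=\bar\epsilon_j$. In Section 4 the fees are sometimes raised to $\max(\bar\epsilon_j,\beta)$, with $\beta\le\bar\epsilon_1$. In all cases $\ell^{-1/4}\epsilon_j\le\epsilon_{j+1}\le\epsilon_j$.

Section 4 will guarantee the following *standing assumptions*.

- Lemma 1 applies with a parameter $u$ which is constant during each operation.
- We have $|u-u_*|\le1$, so that $\theta:=\theta(u)\in[p/3,3p]$.
- The number $\tau$ is so large that the error $O(\tau^{-3/10})$ above is $o(1)$, and the error $O(\tau^{-3})$ is at most $p\bar\epsilon_j$ for every level $j$ present.

Subsections 3.2–3.4 describe parts of level $j+1$, which send their queries to $E_j$. There we write

$$\epsilon=\epsilon_j,\qquad\bar\epsilon=\bar\epsilon_j,\qquad\Lambda=\ell^2\epsilon=O(1).$$

### 3.2 Searching a list

Gilbert and Moore [7] proved that, for probabilities $w_1,\dots,w_n$, there is a search by questions "is the index at most $k$?" which finds index $i$ with at most $\log(1/w_i)+2$ questions. By testing initial segments we can therefore find the first positive member of any list of pools, or learn that there is none, with loss at most 2. We call this a *direct search*.

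A smaller loss requires more structure. The *hazard* $h_i$ of the $i$-th specimen of a list is its model probability of being contaminated given that its predecessors are clean. It is computed before any clause or bet on the list as a whole is imposed.

A *row* is a list of $O(1/p)$ specimens divided into *blocks*. A block consists of between $\ell$ and $5\ell$ specimens of hazard $\theta$, followed by one *guard*, whose hazard lies between $3\theta$ and $O(\sqrt\ell\,\theta)$. The block lengths in a row differ by at most one.

**Lemma 2.** (i) Consider a row of $n$ blocks. Suppose that, in the model, its first contaminated specimen is the $i$-th with probability proportional to $h_i\prod_{k<i}(1-h_k)$. Suppose also that the probability that there is none is either zero or at least half the probability that the first one lies in the last block. Then $O(\log n+\ell)$ queries find the first contaminated specimen, or show that there is none. In particular, the fees are $O(\Lambda)$.

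(ii) Suppose that $n$ specimens can serve, in order, as guards. Then they can be settled, or settled up to the first contaminated one, with net loss $O(\Lambda/\ell+np\ell\Lambda)$.

*Proof.* (i) Adjacent blocks have weights in ratio $1+o(1)$, and all block weights are comparable. While at least three blocks remain, query the longest initial run of blocks whose conditional probability is at most $2/5$. This run is nonempty.

If it is the whole row, the answer either ends the search or excludes the case "none". Otherwise its probability is at least $1/6$, so either answer removes at least a sixth of the remaining weight. After $O(\log n)$ queries, at most two blocks remain.

Now query single specimens in order. An ordinary specimen is followed by a guard of at least $3-o(1)$ times its weight, so its conditional probability is at most $1/4+o(1)$. A guard followed by a block, or by the case "none", has conditional probability $o(1)$. A guard followed by neither is known to be contaminated when it is reached.

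(ii) Take the next $\lceil1/(p\ell^2)\rceil$ specimens, or all that remain, and put $\ell$ fresh specimens before each. The resulting row is positive with probability $O(1/\ell)$. Bet a large constant multiple of $\Lambda$ on this event and query the row.

If it is positive, the bet pays for the query and for a search by (i). If it is negative, the net loss is $O(\Lambda/\ell)$. We repeat this step as long as necessary. There are at most $1+np\ell^2$ negative answers. ■

We call the operation in (ii) a *sweep*.

### 3.3 Chains: a supply of guards

Let $b=\lfloor1/(200p\ell)\rfloor$, $m=\ell b$, and $H=\lceil\log(1/\bar\epsilon)\rceil$.

A *chain* of height $h$ is a sequence of clauses $C_1,\dots,C_h$ in which consecutive clauses share a *link* of $b$ specimens, with no other overlaps. Each clause will have between $m$ and $5m$ *private* specimens, that is, specimens outside the links. A private specimen of the top clause has hazard $\theta$ divided by the probability that this clause would be positive if it were not imposed. By induction on $h$, up to $b$ private specimens of the top clause have successive hazards between $10\theta$ and $O(\theta)$. They can therefore be lent as guards.

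The *wear* of a clause is the number of its specimens which have been settled. A chain has a target height, normally $H$. After a loan it restores itself by the following two moves.

*Removal.* If the top clause has wear at least $m$, arrange it as a row whose guards are its lower link, and search it by Lemma 2. This drops the clause. It either adds at most $b$ to the wear of the clause below, or drops that clause too. The bottom clause has no link and is removed by a direct search.

*Extension.* Otherwise, if the height is below the target, query a pool of $4m$ fresh specimens and $b$ private specimens of the top clause. (At height 0, use only the fresh specimens.) A positive answer creates a new top clause. A negative answer adds $b$ to the wear of the old one.

Wear thus stays below $m+b$. In the next proof it is reset to zero at most once in the life of a clause, so the bounds on the number of private specimens are preserved.

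**Lemma 3.** (i) A chain of target height $H$ can make successive loans of at most $b$ guards without net loss. It charges $O(p\Lambda)$ for each guard found clean and $O(\Lambda/\ell)$ if a guard is found contaminated.

(ii) Given one such chain, called the *master*, another can be created, or eliminated, with net loss $O(X)$, where $X=H\Lambda+m\epsilon$.

*Proof.* (i) Let $G_i=\Lambda+2^{-i}$, and let $H'$ be the target height. The chain keeps the reserve

$$V=\frac Am\sum_{i\le h}G_i\,\mathrm{wear}(C_i)+\frac{A'}\ell\sum_{h<i\le H'}G_i, \tag{3.6}$$

where $A$ is a large constant and $A'$ a much larger one. We count increases of $V$ as losses and decreases as gains. Since $V\ge0$, this can only overstate the total loss.

A removal at height $h$ costs $O(G_h)$, also when $h=1$. It lowers $V$ by at least $(A-o(1))G_h$, which covers this cost.

In an extension at height $h$, bet a large multiple of $AG_{h+1}/\ell$ on failure. A failure then pays for the query and for the increase $AG_h/\ell$ of $V$. A success is paid for by the decrease $A'G_{h+1}/\ell$ of $V$.

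Finally, a lent guard found clean raises $V$ by $AG_H/m=O(p\Lambda)$. A guard found contaminated drops the top clause and raises $V$ by at most $A'G_H/\ell=O(\Lambda/\ell)$.

(ii) A chain can be grown from nothing at the cost of its initial reserve, which is $O(H\Lambda+1)$. This is $O(X)$ unless $X$ is smaller than a suitable absolute constant.

In the latter case, raise the target height of the master to $2H+1$ and let it grow. Then query, one at a time, $m$ private specimens of $C_{H+1}$, stopping at the first contaminated one. Each of these queries has probability $O(p)$.

With probability at least $1-(1-\theta)^m$, which is bounded below, a contaminated specimen is found. Then $C_{H+1}$ is dropped and the upper $H$ clauses form a separate chain. We reset their wear, so that the new chain has reserve zero. If no contaminated specimen is found, remove the clauses above height $H$, restore the master, and try again.

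Since $2^{-H}\le\epsilon$, each attempt costs $O(X)$, including changes of $V$. A bet of $O(X)$ on failure pays for all failed attempts.

To eliminate a chain, query a pool of $4m$ fresh specimens, $b$ guards from the chain, and $b$ guards from the master. Repeat until the answer is positive, betting $O(\Lambda/\ell)$ on failure. The master, the new clause, and the other chain read backwards now form a single chain of height $2H+1$. Removing the clauses above height $H$ costs $O(X)$. ■

By (3.6), changing the fee costs a chain $O(H\Lambda)$, where $\Lambda$ refers to the new fee.

### 3.4 Kits: fractions of a specimen

The *value* of a set of specimens is $-\ln$ of its probability of being clean, computed in the model without bets and regarded as a function of the model parameter. A fresh specimen has value $\lambda$, and the values of independent sets add.

Suppose that a clause is imposed on $\alpha$ fresh specimens together with a set of value $v$. Each of the $\alpha$ specimens then has value $\Phi(\alpha\lambda+v)$, where

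$$\Phi(s)=-\ln\Big(1-\frac\theta{1-e^{-s}}\Big). \tag{3.7}$$

Let $r=108$. The *jet* of a function at a point is the vector of its derivatives of orders $0,\dots,r$. Differentiating (3.7) gives the following fact.

**(D)** If $s$ is bounded below by a positive constant and its derivatives of orders at most $r+1$ are $O(1)$, then those of $\Phi(s)$ are $O(p)$. Among such functions, changing the jet of $s$ by $\delta$ changes the jet of $\Phi(s)$ by $O(p\delta)$.

The value of a link is a sum of $b$ functions of the form (3.7), and $bp=o(1)$. So, by induction on the height, the value of a guard lent by a chain has derivatives $O(p)$.

A *kit* is attached to a point $u_0\in[u_*-1,u_*+1]$. Put $\lambda_0=\lambda(u_0)$. Given $t\in[0,1)$, the kit lends a *packet*. This is a set of $O(1)$ specimens whose value near $u_0$ is almost $v_*+t\lambda$, for a fixed function $v_*$. Apart from this offset, a packet imitates a fraction $t$ of a specimen.

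**Construction.** Kits are stacked in $\lceil2\log\bar\epsilon/\log p\rceil$ *storeys*. A kit above the first storey owns $w$ kits of the storey below, all attached to the same $u_0$. Here $w$ is a large absolute constant.

A *dispenser of parameter* $y\in(0.005,0.01)$ is a clause made of $\lfloor y/\lambda_0\rfloor$ fresh specimens, called its *own*, and of some *tied* specimens. Above the first storey, the tied specimens are a packet from a lower kit, for the fractional part of $y/\lambda_0$. In the first storey there is one tied specimen, a guard from a chain reserved for this dispenser.

The *root* of a dispenser is its first own specimen. If the root is found clean, $y$ decreases by $\lambda_0$. If it is found contaminated, the dispenser *dies*.

Let $y_0,\dots,y_r,\omega_0,c_0$ be the absolute constants of Lemma A1 in the Appendix. Set

$$B=\big\lceil\ell^2\bar\epsilon^{-1/100}\big\rceil,\qquad D=A_1B,\qquad U=\lfloor c_1/p\rfloor,$$

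where $A_1$ is a large absolute integer and $c_1$ is a small absolute constant.

A *stage of width* $\omega$ has two *banks* for each $i=0,\dots,r$. Such a bank consists of $D$ dispensers with equally spaced parameters spanning $[y_i-\omega,y_i+\omega]$. A kit has $n_0$ stages of width $\omega_0$, where $n_0\ge100$ is a large absolute constant. It also has one stage of each of the widths $\omega_0B^{-1},\dots,\omega_0B^{-99}$.

A packet consists of one root from each bank. We define $v_*$ as the sum, over all banks, of $\Phi(y_i\lambda/\lambda_0)$.

The kit works in *sessions*. In a session it lends at most $B$ packets, all from different dispensers. When the session is closed, the kit sweeps those roots which were not settled during it. Thus every surviving parameter decreases by exactly $\lambda_0$ per session. After $U$ sessions, or after a session at whose end more than $B$ dispensers are dead, the kit is scrapped and rebuilt.

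**Lemma 4.** (i) Packets can be chosen so that the value $v$ of a top-storey packet satisfies

$$(v-v_*-t\lambda)^{(i)}(u)=O(p\bar\epsilon),\qquad0\le i\le9,\quad|u-u_0|\le\bar\epsilon^{1/100}. \tag{3.8}$$

(ii) Let $\sigma=\min\{1,\epsilon/(p\sqrt\ell)\}$. A kit can charge $O(B\epsilon/\sqrt\ell)$ per session so that its net loss is $O(D\sigma)$ over any time interval with constant fee. This includes building and scrapping.

*Proof.* (i) Let $\gamma(y)$ be $\lambda_0^{-1}$ times the jet at $u_0$ of $\Phi(y\lambda/\lambda_0+v_*)$. This is the normalized jet which a root would have if its tied packet were perfect.

Suppose that all parameters have decreased by $\delta\le U\lambda_0$ since the kit was built. The *centre* of a stage is $2\sum_i\gamma(y_i-\delta)$. The normalized jet of $v_*+t\lambda$ differs from the sum of the centres by $O(1+n_0c_1)+o(1)$. Divide this difference equally among the $n_0$ wide stages. If $n_0$ is large and $c_1$ is small, each share is at most $c_0\omega_0$.

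At most $2B\le c_0D$ dispensers of any bank are dead or already used. By Lemma A1, the wide stages meet their targets with total error $O(n_0\omega_0/D)$. For large $A_1$ this is at most $c_0\omega_0/B$. The next stage corrects this error to within $c_0\omega_0/B^2$, and so on. The final error is $O(B^{-100})=O(\bar\epsilon)$.

Let $e_k$ bound the jet of $v-v_*-t\lambda$ for packets of storey $k$. In the first storey, the value of the tied guard differs from that of a perfect packet by $e_0=O(p)$. By (D),

$$e_k=O(p)\,(e_{k-1}+\bar\epsilon).$$

Hence $e_k=O(p\bar\epsilon)$ in the top storey. By (D) and induction, the derivative of order $r+1$ is $O(p)$. Since $r+1-9=100$, Taylor's formula gives (3.8).

(ii) Whenever a root is about to be examined by an engine, in a sweep, or in the disposal of a higher dispenser, its kit bets $A_2\sigma$ that it is contaminated. Here $A_2$ is a large absolute constant. These bets cost $O(p\sigma)$ per root and session, and they earn $A_2\sigma$ for each death.

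We first show that a dispenser can be disposed of at cost $O(\sigma)$. If $\sigma=1$, use a direct search.

Otherwise, sweep its own specimens up to the first contaminated one, stopping when $\lceil1/(p\sqrt\ell)\rceil$ of them remain. Their hazards are $O(\sqrt\ell\,\theta)$, so this is allowed, and it costs $O(\ell\Lambda)=o(\sigma)$.

If no contaminated specimen has been found, order the rest of the clause so that it ends with a tied specimen and each tied specimen comes directly after at least $\ell$ own ones. Query the specimens one at a time. As in Lemma 2, these queries are admissible. They cost $O(\epsilon/(p\sqrt\ell))=O(\sigma)$.

To build a kit, open one session of each of its $w$ lower kits. For each dispenser, query the intended pool, with new specimens at every attempt, until the answer is positive. Bet $\sigma$ on each failure. The other costs of an attempt are $o(\sigma)$. Thus a failure gains at least $c\sigma$, and a success costs $O(\sigma)$. The lower sessions stay open until the kit is scrapped, and their prices total $o(D\sigma)$.

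Apart from the gains on failures, building and scrapping therefore cost at most $C_0D\sigma$. The absolute constant $C_0$ does not depend on $A_2$ or $w$.

If the $wB$ lower packets run out during the building, scrap the unfinished kit and start again. At least $wB-O(D)$ attempts have then failed, and for large $w$ they pay $C_0D\sigma$. If a finished kit is scrapped because more than $B$ dispensers have died, the deaths pay $C_0D\sigma$, for large $A_2$. Otherwise it has served $U$ sessions. So it suffices to charge, per session,

$$O\Big(\frac{D\sigma}U+Dp\sigma+\frac\Lambda\ell+Dp\ell\Lambda\Big)=O\Big(\frac{B\epsilon}{\sqrt\ell}\Big).$$

Every complete life of a kit is then free of net loss, while any part of a life loses $O(D\sigma)$. ■

### 3.5 Engines

We now describe $E_{j+1}$, for $j\ge1$, and afterwards the simpler engine $E_1$.

The engine owns two chains. It also owns a top-storey kit for each point of a grid of spacing $\bar\epsilon^{1/100}$ in $[u_*-1,u_*+1]$. Finally, it owns a *working row* $W$, which is a clause.

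To obtain $W$, it queries rows of $b$ blocks until one is positive. Each block consists of $\ell$ fresh specimens and a guard from the first chain. With a bet on failure, this costs $O(\Lambda/\ell)$. When fewer than $2^{6\ell}$ blocks of $W$ remain, the engine searches $W$ by Lemma 2 and replaces it. This also costs $O(\ell\epsilon)=O(\Lambda/\ell)$.

To answer a query $A$ of probability $z$, the engine plays *rounds* until the answer is known. Between rounds it renews $W$ if necessary, takes a new loan from the second chain, and renews any session with fewer than $\ell$ packets left.

**A round.** A round has at most $\ell$ tests. Each pool consists of:

- an initial run of blocks of $W$, which ends at the *cut*;
- all the *extras* of the tests made since the last negative test of the round, together with some new extras;
- the pool $A$, in the first test.

The extras serve to adjust the probability of the pool. If $z<2^{-2\ell}$, then $A$ itself is treated as the first extra.

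If $z\ge2^{-2\ell}$ and the first test is positive, we put a *mark* at its cut and leave $W$ unchanged. Every other positive test truncates $W$ at the cut, and erases the mark if the cut is not beyond it.

A negative test settles its pool. If its cut is at or beyond the mark, then everything in the first pool outside $A$ is clean. In that case $A$ is positive, and the mark is erased.

The round ends with the first negative test after which there is no mark. All extras are then settled. Every clause created in the round contains the remaining row $W$, or contains $A$ in the case where $A$ was found positive. So we are back in the initial situation, with a shorter $W$, and either $A$ has been answered or nothing has been learnt about it.

If the round has not ended after $\ell$ tests, it goes into *overtime*, which is described below.

**Lemma 5.** Given any $\nu\in[0.49,0.51]$, each test of a round can be chosen so that its probability of being negative is $\nu+O(\epsilon/\sqrt\ell)$. The choices can be made so that:

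(a) the current extras are always positive with probability $o(1)$;

(b) whenever there is a mark, the blocks of $W$ beyond it together weigh at least $1-o(1)$ times the block just before it.

*Proof.* By the weight of a block we mean the probability that the current extras are clean and that the first contaminated specimen of $W$ lies in this block. Initially all weights are $O(2^{-6\ell})$. A test multiplies the probability of any event by at most $2.05$. Hence the weights are $O(2^{-4\ell})$ throughout the round.

The new extras of each test will have probability $O(2^{-2\ell})$. Since $\ell\,2^{-2\ell}\,2.05^\ell=o(1)$, this gives (a).

Call a cut *forbidden* if it lies beyond the mark and the blocks between the mark and the cut weigh less than the block before the mark. When the mark is placed, the blocks beyond it have total weight at least of order $z\ge2^{-2\ell}$. So (b) holds as long as we avoid forbidden cuts.

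Consider the probability that the pool, without new extras, is clean. As the cut runs through its allowed positions, this probability decreases from at least $0.59$ to $0$, in steps of size $O(2^{-4\ell})$. Take the last allowed cut for which it is at least $\nu(1+\ell\theta)$.

Next add, as extras, blocks of $\ell$ fresh specimens and one guard from the second chain. Each block multiplies the probability by $1-(1+o(1))\ell\theta$. We thus reach a pool $S$ with

$$\nu(1+\ell\theta)\le\mathbb P(S\text{ is clean})\le\nu(1+3\ell\theta). \tag{3.9}$$

The added blocks have total probability $O(2^{-4\ell})$, and fewer than $b$ of them are used in a round.

Finally, for some $t\in[0,4\ell]$, add $\lfloor t\rfloor$ fresh specimens and a packet for $t-\lfloor t\rfloor$ from the kit nearest to $u$. Let $v$ be the value of this last addition. Put

$$F(u')=\sum_y\varphi(y)e^{u'|y|},$$

where $y$ runs over the configurations of the held specimens, and $\varphi$ incorporates the clauses, the bets, and the event that $S$ is clean.

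By independence and (3.4), the weight of a negative outcome is proportional to $\Pi(\partial)(Fe^{-v})$ evaluated at $u$, up to a relative error $O(p\bar\epsilon)$. Here $\partial$ denotes differentiation in $u'$. Since $|F^{(i)}|\le\tau^{i/10}F$, the probability of a negative outcome is

$$\sum_{i=0}^9a_i\,(e^{-v})^{(i)}(u)+O(p\bar\epsilon), \tag{3.10}$$

where the coefficients $a_i=O(1)$ do not depend on $t$ or on the packet.

By (3.8) we may replace $v$ by $v_*+t\lambda$ in (3.10). The probability is therefore within $O(p\bar\epsilon)$ of a continuous function of $t$. By (3.9), it exceeds $\nu$ for $t=0$ and is below $\nu$ for $t=4\ell$. So some $t$ gives $\nu+O(p\bar\epsilon)$.

The kit now places its bets on the chosen roots. They change the probability by $O(p\sigma)=O(\epsilon/\sqrt\ell)$. ■

**Overtime.** We go through the current extras in the order of their introduction, looking for the first positive one. We use one query for $A$, if it is an extra, and one for each specimen added in the last step of Lemma 5. We use one query for each group of added blocks, followed by Lemma 2 if the answer is positive. These queries are admissible by (a), and there are $O(\ell^2)$ of them.

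A positive extra disposes of the clauses of all the tests which contained it. The extras of the earlier tests are then known to be clean. What remains is $W$ as it was just before this extra was introduced, possibly with its mark. If no extra is positive, the current $W$ remains.

If there is no mark, search $W$ by Lemma 2. If there is a mark, first search the part before it, which is allowed by (b). If that part is clean, then $A$ is positive and we search the rest.

Overtime, including the replacement of $W$, costs $O(\Lambda)$. Again, either $A$ has been answered or nothing has been learnt about it.

**Paying for the rounds.** Between rounds, the blocks of $W$ have comparable weights. Hence a round of $i$ tests divides their number by at most $O(2.05^i)$. Since $\log b\ge\ell^2/2$, a row which is replaced without overtime has served for at least $c\ell^2$ tests. Its replacement therefore costs $O(\epsilon/\ell)$ per test.

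The sessions, the guards among the extras, and the error in Lemma 5 cost $O(\epsilon/\sqrt\ell)$ per test. Let $A_3$ be a large absolute constant, and set

$$\kappa_i=A_3\Big(\frac\epsilon{\sqrt\ell}+\frac\Lambda\ell\,\mathbf 1\{i>\ell/2\}\Big)\quad(1\le i\le\ell),\qquad\kappa_i=0\quad(i>\ell). \tag{3.11}$$

If we can collect $\kappa_i$ at the $i$-th test of every round, all these costs are covered, including overtime. There is, in addition, a profit of at least $\epsilon/\sqrt\ell$ per test.

We collect these amounts by unbalancing the tests slightly. Suppose that we want to hold a reserve $f_-$ after a negative outcome and $f_+$ after a positive one. Choose

$$\nu=\frac{2^{-f_-}}{2^{-f_-}+2^{-f_+}}. \tag{3.12}$$

By convexity, for either outcome the loss plus the new reserve is at most $(f_-+f_+)/2$, apart from the error in Lemma 5.

Before test $i\ge2$, let the reserve be

$$f_1(i)=\sum_{k\ge0}2^{-k}\kappa_{i+k}\ \text{ without a mark},\qquad f_2(i)=\sum_{k\ge0}(k+1)2^{-k}\kappa_{i+k}\ \text{ with a mark}.$$

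Between rounds let it be zero.

Without a mark, a negative outcome ends the round, and $f_1(i)=\kappa_i+\frac12f_1(i+1)$. With a mark, at most one of the two outcomes preserves it, and $f_2(i)=\kappa_i+\frac12\big(f_2(i+1)+f_1(i+1)\big)$. So $\kappa_i$ is collected for every $i\ge2$.

A negative first test answers the query and earns the fee. For the first test we may therefore take $f_-=-\epsilon_{j+1}$. Then $\kappa_1$ is collected provided that

$$\epsilon_{j+1}\ge2\kappa_1+f_2(2). \tag{3.13}$$

The right-hand side is $O(\epsilon/\sqrt\ell+2^{-\ell/2}\Lambda)=O(\epsilon_j/\sqrt\ell)$, while $\epsilon_{j+1}\ge\ell^{-1/4}\epsilon_j$. Thus (3.13) holds. All reserves are $o(1)$, so (3.12) lies in $[0.49,0.51]$.

**The first engine.** The engine $E_1$ plays the same rounds without guards or packets. Its blocks consist of $\ell$ fresh specimens, and it stops the adjustment at (3.9), with error $O(\ell p)$. All its searches are direct.

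It obtains $W$ by directly testing $\lceil2/(\ell\theta)\rceil$ fresh blocks until the result is positive. A negative result gains more than 1, and the positive one loses at most 1.

Replacement and overtime now cost $O(1)$. The argument above applies with

$$\kappa_i=O(\ell^{-2})+O(\ell^{-1})\mathbf 1\{i>\ell/2\},$$

and leaves a profit of $\ell^{-2}$ per test. These constants do not involve $A_0$. We choose $A_0$ so that $\bar\epsilon_1\ge2\kappa_1+f_2(2)$.

By an *engine test* we mean a test in a round, or a test by which $E_1$ seeks a new row. The following proposition summarizes the construction.

**Proposition 1.** There are increasing numbers $K_j=O_a(\bar\epsilon_j^{-1/25})$ for which the following holds under the standing assumptions. Given levels $1,\dots,j-1$, level $j$ can be built, operated, and dismantled. Levels $1,\dots,j$ together hold at most $K_j$ specimens. Over any time interval in which $\epsilon_j$ and (for $j\ge2$) $\epsilon_{j-1}$ are constant, the net loss of level $j$ is at most

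$$K_j\epsilon_j-\frac{\epsilon_j}\ell\times(\text{the number of engine tests made by }E_j). \tag{3.14}$$

*Proof.* Level 1 consists of its row alone, and the claim follows from the preceding paragraphs. Consider level $j+1$.

We keep one master chain, which belongs to the highest level present. For level 2 it is grown from nothing and is eventually removed entirely, at cost $O_a(1)$. When it passes between adjacent levels, we change its fee and its target height, removing any surplus clauses. By (3.6), this costs $O_a(H\epsilon)$.

To build the level, create its chains by Lemma 3(ii), then its kits from the first storey upwards, and then $W$. To dismantle it, search $W$, scrap the kits from the top storey downwards, and eliminate the chains.

There are $O(\bar\epsilon^{-1/100})$ grid points. For small $p_0$, each carries $O(\bar\epsilon^{-1/100})$ kits, because $w$ is an absolute constant and the number of storeys is $\lceil2\log\bar\epsilon/\log p\rceil$. Each kit has $O_a(\bar\epsilon^{-1/100})$ dispensers. So there are $O_a(\bar\epsilon^{-3/100})$ dispensers and chains, each with $O_a(H)$ specimens.

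By Lemmas 3 and 4, their total net loss in the interval is $O_a(\bar\epsilon^{-3/100}H\epsilon)$. The same bound covers the engine's unfinished rounds, rows, and sessions at the two ends of the interval. The engine's profit gives the negative term in (3.14). ■

## 4 The proof of Theorem 1

Choose $C_1=C_1(a)$ such that $\sum_jK_j\bar\epsilon_j\le C_1$ for all $p\in[a,p_0]$. Then choose an integer $\tau_0$ sufficiently large in terms of $a$ and $C_1$.

### 4.1 The scheme

If nothing is held and $\min(N_s,N-N_s)<4\tau_0$, we test a fresh specimen individually. This happens at most $8\tau_0$ times, and each such test loses at most 1.

If nothing is held and $\min(N_s,N-N_s)\ge4\tau_0$, we begin an *epoch*. We set $u_*=\hat u$ and $p=\theta(u_*)$, and we put

$$\tau_j=\tau_0\,(\bar\epsilon_1/\bar\epsilon_j)^{1/2}. \tag{4.1}$$

We also multiply by $2^{C_1+3}$ the terms of (3.1) whose parameter is farther than $1/4$ from $u_*$. By Lemma 1, this loses at most 1. The factor is withdrawn, without loss, by the end of the epoch.

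An epoch consists of *steps*. At the start of each step we set $u=\hat u$. We let $J$ be the largest $j$ with $4\tau_j\le\min(N_s,N-N_s)$, or $J=0$ if there is none. The step is then as follows.

- If fewer than $J$ levels are present, build the next level.
- If more than $J$ levels are present, dismantle the highest one.
- Otherwise, submit a single fresh specimen as a query to $E_J$.

The epoch ends when its last level has been dismantled. There are two exceptions to these rules.

*Drift.* If $|\hat u-u_*|>1/2$ at the start of a step, we withdraw the factor $2^{C_1+3}$. By Lemma 1, this gains at least $C_1+2$. We then dismantle all levels, one in each step.

*Timeout.* Suppose that a step whose highest level is $j$ reaches $\tau_j^{1/2}$ engine tests. We then interrupt it, withdraw all bets, test all held specimens individually, and end the epoch. This loses at most $K_j$.

It remains to specify the fees. Divide a step whose highest level is $j$ into *periods* of $\lceil\tau_j^{1/4}\rceil$ engine tests, numbered $s=0,1,\dots$. In period $s$ the fees are

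$$\epsilon_i=\max(\bar\epsilon_i,\beta_s),\qquad\beta_s=\min(\bar\epsilon_1,2^s\bar\epsilon_j),\qquad i\le j. \tag{4.2}$$

After the step they return to their normal values.

### 4.2 The standing assumptions

Consider a step whose highest level is $j$. Every specimen settled during the step was held at its start or was put in the pool of an engine test. Thus the step settles $O_a(\tau_j^{1/2})$ specimens.

We have $N_s\ge4\tau_j$, since this was so when level $j$ was begun. We also have $N-N_s\ge3\tau_j$ at the start of the step, by induction. Indeed, a building or querying step starts with $N-N_s\ge4\tau_j$ and ends with $N-N_s\ge3\tau_j$. A dismantling step ends with $N-N_s\ge2\tau_j\ge3\tau_{j-1}$.

Hence at least $\tau_j$ specimens are fresh throughout the step. Also $K_j\le\tau_j^{1/10}$, by (4.1).

During the step $\hat u$ moves by $O_a(\tau_j^{-1/2})$. So Lemma 1 applies with $\tau=\tau_j$ and with the value of $u$ chosen at the start of the step. These movements are summable over $j$, so $|u-u_*|\le1$ holds even during the dismantling after a drift.

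Finally, $\tau_j^{-2}=\tau_0^{-2}\bar\epsilon_j/\bar\epsilon_1$. Therefore the errors in Lemma 1 are as small as required.

### 4.3 The total loss

Since $N_s$ never decreases, $J$ first increases and then decreases. So each level is built at most once in an epoch. We apply (3.14) to the successive intervals on which the fees of a level are constant. The positive terms belonging to the first interval of each level sum to at most $C_1$.

Consider the change of fees at the start of period $s\ge1$. It affects only the levels $i$ with $\bar\epsilon_i<\beta_s$. It starts a new interval for each of them, and so may the later return to normal fees. It may also raise the fee for our own query. The total extra cost is at most $3jK_j\beta_s$.

By (3.14), the preceding period produced a profit of at least $\tau_j^{1/4}\beta_{s-1}/\ell$. Since $\beta_s\le2\beta_{s-1}$ and $K_j\le\tau_j^{1/10}$, half of this profit covers the extra cost.

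Suppose now that a timeout occurs. The numbers $\beta_s$ reach $\bar\epsilon_1$ after $O(\log\tau_j)$ periods, out of about $\tau_j^{1/4}$. The unused half of the profits is therefore at least

$$\frac{\tau_j^{1/2}\bar\epsilon_1}{5\ell}\ge K_j+C_1+2.$$

Leave aside, for the moment, the normal fees for our own queries. We have shown that an epoch which ends by drift or timeout has no net loss, and that any other epoch loses at most $C_1+1$. An epoch of the latter kind ends with $N-N_s<4\tau_0$, so there is at most one.

We submit a query to $E_J$ only when $\min(N_s,N-N_s)<4\tau_{J+1}$. By (4.1), its normal fee is

$$\bar\epsilon_J=O_a\big(\min(N_s,N-N_s)^{-2}\big).$$

Each answered query settles a specimen, so different answered queries start at different values of $N_s$. These fees therefore sum to $O_a(1)$.

Thus the score is at most $O_a(1)$ after every step, whatever the outcomes. Every loop of the scheme leads to an engine test, so every step is finite. The weight of the true configuration is at least $Q(x)>0$, so the bound on the score also bounds the number of tests.

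The scheme therefore stops, with every specimen settled and every bet withdrawn. The score is then $T_N(x)+\log Q(x)$. This proves (3.2), and with it Theorem 1. ■

**Open Question.** Can $C(a)$ be replaced by an absolute constant? What is the largest $p_0$ for which Theorem 1 holds?

## 5 Appendix

We first prove Lemma 1. We then give the covering lemma used in Subsection 3.4.

*Proof of Lemma 1.* The constants in this proof may depend on $a$ and $K$. Let $n$ be the number of fresh specimens, and let $k_0$ be the number of settled contaminated ones. Sum over the fresh specimens. A term of (3.1) with parameter $u'$ then contributes to the weight of $y$ a multiple of

$$P_{u'}(\text{settled})\,P_{u'}(y)\,G(|y|).$$

For the integral, $G=1$. For the $d$-th term of the sum,

$$G(k)=\sqrt N\sum_s\frac{g(s)}{(1+|k_0+k+s-d|)^2}, \tag{5.1}$$

where $g$ is the binomial mass function with parameters $n$ and $\theta(u_d)$. In both cases $G=O(\sqrt{N/n})=O(\sqrt{N_s})$.

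The function $\ln P_{u'}(\text{settled})$ has second derivative at most $-cN_s$ on $I$, and first derivative at most $N_s$ in absolute value. For $|u'-\hat u|>N_s^{-2/5}$ it is therefore at least $cN_s^{1/5}$ below its maximum on $I$, after reducing $c$. For $|u'-\hat u|\le1/N_s$ it is within 1 of this maximum.

The factor $P_{u'}(y)$ varies over $I$ by a factor of at most $\exp O(N_s^{1/10})$. Comparing with the part of the integral over $|u'-\hat u|\le1/N_s$, we see that the distant terms carry a fraction $O(\tau^{-3})$ of the weight of every $y$.

Let $\Delta$ be the forward difference. We claim that

$$|\Delta^iG|=O(n^{-2i/5})\,G,\qquad1\le i\le10. \tag{5.2}$$

Within $n^{3/5}$ of the binomial mean we have $\Delta g=\varrho g$, where

$$\varrho(s)=\frac{(n-s)e^{u_d}}{s+1}-1=O(n^{-2/5}),\qquad\Delta^i\varrho=O(n^{-i}).$$

Thus $|\Delta^ig|=O(n^{-2i/5})g$ in this range. Outside it, the sum of $|\Delta^ig|$ is $O(e^{-n^{1/5}})$, by Hoeffding's inequality. The denominator in (5.1) varies by a factor $O(n^2)$ over all relevant $s$. Summation by parts now gives (5.2).

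Write the contribution of the non-distant terms as $e^{u|y|}R(|y|)$. Then $R$ is a positive combination of functions $e^{(u'-u)k}G(k)$ with $|u'-u|\le2\tau^{-2/5}$. Hence $|\Delta^iR|=O(\tau^{-2i/5})R$ for $i\le10$.

For $0\le k\le\tau^{1/10}$ it follows that $R(k)=O(R(0))$. Newton's formula then gives

$$R(k)=\sum_{i=0}^9\binom ki\Delta^iR(0)+O\big(k^{10}\tau^{-4}\big)R(0).$$

This is (3.4). ■

Recall that $\gamma(y)\in\mathbb R^{r+1}$ is $\lambda_0^{-1}$ times the jet at $u_0$ of $\Phi(y\lambda/\lambda_0+v_*)$, and that the derivatives of $v_*$ are $O(p)$. We use the maximum norm.

**Lemma A1.** There are absolute constants $y_0,\dots,y_r$, $\omega_0>0$ and $c_0>0$, with $[y_i-2\omega_0,y_i+2\omega_0]\subset(0.005,0.01)$, such that the following holds for small $p$.

Let $0<\omega\le\omega_0$, $0\le\delta\le\omega_0$, and $D\ge1/c_0$. For each $i$ take two copies of the set of $D$ equally spaced points spanning $[y_i-\delta-\omega,\,y_i-\delta+\omega]$. Delete at most $c_0D$ points from each copy.

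Then, for every vector $\zeta$ within $c_0\omega$ of $2\sum_i\gamma(y_i-\delta)$, we can choose one remaining point from each copy so that the sum of $\gamma$ over the chosen points is $\zeta+O(\omega/D)$.

*Proof.* As $p\to0$, the curve $\gamma$ converges, with two derivatives and uniformly on $[0.005,0.01]$, to the curve $\gamma^0$ with coordinates

$$\gamma^0_i(y)=\frac{\partial^i}{\partial s^i}\,\frac{e^s}{1-e^{-ye^s}}\bigg|_{s=0}=\frac1y\Big(y\frac d{dy}\Big)^i\frac y{1-e^{-y}},\qquad0\le i\le r.$$

The meromorphic function $\gamma^0_i$ has a pole of order exactly $i+1$ at $2\pi\sqrt{-1}$. So no nontrivial linear combination of these functions is constant on an interval. We can therefore choose $y_0,\dots,y_r$ so that the tangent vectors of $\gamma^0$ at these points form a basis.

Put $\Psi(\eta)=\sum_i\gamma(y_i-\delta+\eta_i)$. Apply the inverse function theorem, with $\omega_0$ and $p$ small. It shows that $\Psi$ is bi-Lipschitz on $\{|\eta|\le\omega_0\}$, and that the image of $\{|\eta|\le\omega\}$ contains the ball of radius $c\omega$ about $\Psi(0)$. All the constants are absolute.

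Let $c'$ be small, and let $c_0\le c/2$. For every grid vector $\eta$ with $|\eta|\le c'\omega$, there is then an $\eta'$ with $|\eta'|\le\omega$ and

$$\Psi(\eta)+\Psi(\eta')=\zeta.$$

Round $\eta'$ to a grid vector $\eta''$. This makes an error $O(\omega/D)$. Since $\Psi$ is bi-Lipschitz, the map $\eta\mapsto\eta''$ is $O(1)$-to-one.

There are at least $(c'D/2)^{r+1}$ choices of $\eta$, while at most $(r+1)c_0D^{r+1}$ grid vectors have a deleted coordinate in a given family of copies. Hence, for small $c_0$, some $\eta$ avoids the deleted points of the first copies while $\eta''$ avoids those of the second copies. ■
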